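# Deriving the Zhao–Gao variance formula for quantum neural networks with Parseval's identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Zhao and Gao that the gradient of a randomly initialized quantum neural network has mean zero, and that its variance is the contraction of a tensor network shaped like the circuit. The proof rests on two observations. The ZX-diagrams in their formula are autocorrelations of functions on the Boolean cube, so the formula is Parseval's identity. A Hadamard edge multiplies these functions by a character, so it factors out of the autocorrelation. No rules for differentiating or integrating diagrams and no case analysis are needed. The input state and the Hamiltonian are arbitrary. The argument also gives closed forms for the local tensors of the four ansätze studied by Zhao and Gao.

## 1 Introduction

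Hybrid quantum-classical algorithms train a parameterized quantum circuit (PQC) to minimize the expectation $\langle H\rangle$ of a Hamiltonian [1, 2]. Training becomes impractical when the gradient at a random starting point is exponentially small in the number of qubits. This is the barren plateau (BP) phenomenon. It was established first for circuits that form unitary 2-designs [3], and later under local or approximate design hypotheses [4, 5].

To decide whether a given PQC has a BP, one has to compute

$$
\mathbf E\left[\frac{\partial\langle H\rangle}{\partial\theta_j}\right],\qquad
\mathbf{Var}\left[\frac{\partial\langle H\rangle}{\partial\theta_j}\right]. \tag{1}
$$

Zhao and Gao [6] characterized both quantities without a design hypothesis. Their main result says that the expectation is zero, that the variance for $m$ parameters is a sum of $3^{m-1}$ ZX-diagrams, and that this sum is a tensor network in which Hadamard edges are replaced by a fixed $3\times3$ matrix. Their proof uses the ZX-calculus [7]. It constructs a diagram for the derivative, proves integration rules for two and for four copies of a spider, and combines these through further diagram identities. It then obtains the matrix by rewriting a diagram for each of nine pairs of labels.

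The theorem has since been applied to quantum tensor networks [8]. Wang, Yeung and Koch [9] expressed the variance as a single diagram, using additional generators. Heyraud et al. [10] and Letcher, Woerner and Zoufal [11] replaced the integral by an average over Clifford circuits. Nemkov, Kiktenko and Fedorov [12] computed the Fourier series of the cost by a recursion on Pauli strings. The methods of [9–12] lead to other expressions for second moments, and a further translation would be needed to reach the network of [6].

In this paper we obtain that network directly. We write $\langle H\rangle$ as a Fourier series and determine which terms have equal frequencies. This gives the sum of $3^{m-1}$ diagrams. Expanding one product of two bits then gives the matrix.

The ingredients are standard. Fourier expansions of PQCs appear in [12, 13], and Parseval's identity was applied to BPs by Okumura and Ohzeki [14]. Reading a diagram as a sum over bit strings is the sum-over-paths formalism [15, 16]. Turning a quadratic phase into a character by taking a difference is Weyl differencing. Closely related averages over diagonal gates occur in the study of IQP circuits [17, 18] and of random diagonal unitaries [19]. Our contribution is to recognize the diagrams of [6] as autocorrelations, which lets these elementary facts replace all the diagrammatic lemmas in the original proof.

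Section 2 fixes notation. The main result is proved in Section 3, as Theorems 1–3. Section 4 derives the networks of four concrete PQCs, and Section 5 compares the two proofs.

## 2 Preliminary

### 2.1 Parameterized quantum circuits

Let $U(\theta)$ be an $n$-qubit PQC with parameters $\theta=(\theta_1,\dots,\theta_m)$. For a density matrix $\rho$ and a Hermitian operator $H$, the cost function is

$$
\langle H\rangle=\operatorname{Tr}\big(H\,U(\theta)\rho\,U(\theta)^\dagger\big).
$$

We write $\partial_j$ for $\partial/\partial\theta_j$, $\oplus$ for addition of bit strings modulo 2, and $\mathbf 1[\cdot]$ for an indicator. Two bit strings are *disjoint* if there is no position at which both are 1.

### 2.2 ZX-diagrams

We use ZX-diagrams only as a notation for tensor networks. A *Z-spider* with phase $\alpha$ forces all its legs to carry the same bit $b$, and has weight $e^{i\alpha b}$. A *Hadamard edge* between spiders with bits $b,b'$ has weight $(-1)^{bb'}/\sqrt2$. An *X-spider* is a Z-spider with a Hadamard gate on each leg. The matrix $[G]$ of a diagram $G$ is obtained by multiplying the weights and summing over the bits.

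Up to scalars, $R_Z$ and $R_X$ are two-legged Z- and X-spiders, and CNOT is a Z-spider joined to an X-spider. A diagram is *graph-like* [20] if it is a simple graph of Z-spiders and Hadamard edges, with the input and output wires attached to distinct spiders. Hadamard gates on those wires are absorbed into $\rho$ and $H$.

## 3 Analyzing the BP phenomenon with Parseval's identity

We work under the hypothesis of [6].

**Assumption 1.** The circuit consists of $R_X$, $R_Z$, Hadamard and CNOT gates. The rotation angles are independent and uniform on $[-\pi,\pi]$.

### 3.1 Representing gradients as Fourier series

Write $U(\theta)=c\,[G(\theta)]$ up to a global phase, where $c$ is a constant and $\theta_1,\dots,\theta_m$ occur in $G$ only as the phases of $m$ distinct Z-spiders. We call these the *parameterized spiders* $1,\dots,m$. Translating the circuit gate by gate gives such a diagram. So does the graph-like form used in [6], and everything below holds for any choice. Rotations that are merged into one spider count as one parameter: their sum is again uniform modulo $2\pi$, and differentiating in a summand is the same as differentiating in the sum.

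For $x\in\{0,1\}^m$, let $G_x$ be the matrix obtained by fixing the bit of spider $k$ to $x_k$ and erasing its phase, for every $k$. Then $[G(\theta)]=\sum_x e^{i\theta\cdot x}G_x$. For $s\in\{0,1\}^m$, put

$$
F_s(x)=\operatorname{Tr}\big(H\,G_x\,\rho\,G_{x\oplus s}^\dagger\big).
$$

Substituting into the cost function gives

$$
\langle H\rangle=|c|^2\sum_{s,x}F_s(x)\,e^{i\theta\cdot\omega(s,x)},\qquad
\omega_k(s,x)=x_k-(x_k\oplus s_k)=s_k(2x_k-1), \tag{2}
$$

and therefore

$$
\partial_j\langle H\rangle=i|c|^2\sum_{s,x}\omega_j(s,x)\,F_s(x)\,e^{i\theta\cdot\omega(s,x)}. \tag{3}
$$

### 3.2 The expectation of gradients

**Theorem 1** ([6, Theorem 3 and Corollary 1]; see also [5]). *Under Assumption 1, the average of $\partial_j\langle H\rangle$ over $\theta_j$ is zero. In particular, $\mathbf E[\partial_j\langle H\rangle]=0$.*

*Proof.* By (2), $\langle H\rangle$ is $2\pi$-periodic in $\theta_j$. ∎

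### 3.3 The variance of gradients

We first recall the diagrams in the variance formula [6, Eqs. (13) and (14)]. The diagram of $\langle H\rangle\overline{\langle H\rangle}$ contains four copies of spider $k$, with phases $\theta_k,-\theta_k,-\theta_k,\theta_k$. Erase these phases and attach the four copies, in this order, to the legs of a tensor $a_k$ chosen from

$$
T_1=|0000\rangle+|1111\rangle,\qquad
T_2=|0101\rangle+|1010\rangle,\qquad
T_3=|0011\rangle+|1100\rangle .
$$

For a labeling $a=(a_1,\dots,a_m)$, let $V_G^a$ be the value of the resulting diagram, without the factors $c$.

Encode $a_k=T_1,T_2,T_3$ by $(s_k,t_k)=(0,0),(1,0),(0,1)$, respectively, so that

$$
a_k=\sum_{b\in\{0,1\}}|b,\ b\oplus s_k,\ b\oplus t_k,\ b\oplus t_k\oplus s_k\rangle .
$$

A labeling is then the same thing as a pair $(s,t)$ of disjoint strings, and the definition of $V_G^a$ reads

$$
V_G^a=\sum_x F_s(x)\,\overline{F_s(x\oplus t)}. \tag{4}
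$$

That is, $V_G^a$ is the autocorrelation of $F_s$ at the shift $t$.

**Theorem 2** ([6, Theorem 4]). *Under Assumption 1,*

$$
\mathbf{Var}\big[\partial_j\langle H\rangle\big]=|c|^4\sum_{a:\ a_j=T_2}V_G^a. \tag{5}
$$

*Proof.* By Theorem 1, the variance is the mean squared modulus of (3). By Parseval's identity, only pairs of terms with equal frequencies contribute. By (2), $\omega(s,x)=\omega(s',x')$ exactly when $s'=s$ and $x'=x\oplus t$ with $t$ disjoint from $s$. Since $\omega_j(s,x)^2=s_j$, we get

$$
\mathbf{Var}\big[\partial_j\langle H\rangle\big]
=|c|^4\sum_{s,t\text{ disjoint}}s_j\sum_xF_s(x)\,\overline{F_s(x\oplus t)}.
$$

The inner sum is (4), and $s_j=1$ means $a_j=T_2$. ∎

In [6], each input $|0\rangle$ is drawn as a spider equal to $\sqrt2\,|0\rangle$. With that convention the diagrams are $4^n$ times ours, and the prefactor is $|c|^4/4^n$. It is printed there as $|c|^2/4^n$, but the exponent must be 4, because the diagram contains four copies of $G$.

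To turn (5) into a tensor network, we use the fact that characters factor out of autocorrelations. If $K(x)=g\,(-1)^{\ell\cdot x}$, where $g$ and $\ell$ do not depend on $x$, then

$$
K(x)\,\overline{K(x\oplus t)}=|g|^2(-1)^{\ell\cdot t}\qquad\text{for all }x. \tag{6}
$$

Let $E$ be the set of Hadamard edges joining two parameterized spiders, and let $G^\circ$ be $G$ with these edges deleted. For an $n$-qubit operator $A$ and a labeling $(s,t)$ of its qubits, define the boundary tensor

$$
\tilde A_{(s,t)}=\sum_{z\in\{0,1\}^n}\langle z|A|z\oplus s\rangle\,
\overline{\langle z\oplus t|A|z\oplus t\oplus s\rangle}.
$$

The tensor $\tilde\rho$ is called $\tilde I$ in [6].

**Theorem 3** ([6, Lemma 3 and Figure 5]). *For every labeling $a$,*

$$
V_G^a=V_{G^\circ}^a\prod_{uv\in E}M_{a_u,a_v},\qquad
M=\frac14\begin{pmatrix}1&1&1\\1&1&-1\\1&-1&1\end{pmatrix}. \tag{7}
$$

*In particular, if $G$ is graph-like and all its spiders are parameterized, then under Assumption 1*

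$$
\mathbf{Var}\big[\partial_j\langle H\rangle\big]
=|c|^4\,2^{m-2n}\sum_{a:\ a_j=T_2}\tilde\rho_{a_{\rm in}}\,\tilde H_{a_{\rm out}}\prod_{uv\in E}M_{a_u,a_v}, \tag{8}
$$

*where the subscripts "in" and "out" denote restriction to the input and output spiders.*

*Proof.* An edge $uv\in E$ contributes to $F_s(x)$ the factor

$$
\tfrac12(-1)^{x_ux_v+(x_u+s_u)(x_v+s_v)}
=\tfrac12(-1)^{s_us_v}\,(-1)^{s_vx_u+s_ux_v}.
$$

By (6), it multiplies every term of (4) by $\frac14(-1)^{s_vt_u+s_ut_v}$. The sign is negative exactly when $\{a_u,a_v\}=\{T_2,T_3\}$, which proves (7).

In the special case, $G^\circ$ has no edges, so $G_x^\circ=|x_{\rm out}\rangle\langle x_{\rm in}|$. With $y=x\oplus s$, its function $F_s$ is

$$
\langle x_{\rm in}|\rho|y_{\rm in}\rangle\,\langle y_{\rm out}|H|x_{\rm out}\rangle .
$$

In (4), the input bits now sum to $\tilde\rho_{a_{\rm in}}$, the output bits sum to $\tilde H_{a_{\rm out}}$, and each of the other $m-2n$ bits gives a factor 2. Inserting this and (7) into (5) gives (8). ∎

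Equations (5) and (7) describe the tensor network of [6] for every PQC under Assumption 1. Each parameterized spider becomes a copy tensor of dimension three, except that spider $j$ becomes the projection onto the label $T_2$. Each edge of $E$ carries $M$. The remaining tensors are the connected pieces of the diagram $V_{G^\circ}^a$. This completes the proof of the main result. Appendix A works out an example.

## 4 The tensor networks of four PQCs

The four applications in [6] need two more local tensors, which are computed there by case analysis on the labels. Both can be read off from (4).

### 4.1 Hardware-efficient ansatz

In this ansatz, a CNOT target becomes a phase-free spider with three legs, joined by Hadamard edges to parameterized spiders $u,v,w$. Suppose that $w$ has no other leg in $G^\circ$, as happens when $w$ is the adjacent end of a block $R_ZR_XR_Z$ on the target wire. Put $\sigma(x)=x_u\oplus x_v\oplus x_w$.

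**Lemma 1.** *The phase-free spider and its three edges contribute to $V_{G^\circ}^a$ the factor*

$$
ET_{a_u,a_v,a_w}=\tfrac18\,\mathbf 1[\sigma(s)=\sigma(t)=0].
$$

*Proof.* Their contribution to $G_x^\circ$ is $2^{-3/2}\sum_b(-1)^{b\sigma(x)}=2^{-1/2}\,\mathbf 1[\sigma(x)=0]$. The four copies in (4) thus give $\frac14\mathbf 1[\sigma(x)=\sigma(s)=\sigma(t)=0]$. No other factor depends on $x_w$, so $\mathbf 1[\sigma(x)=0]$ can be replaced by its average $\frac12$. ∎

The nonzero entries are at $(T_1,T_1,T_1)$ and at the permutations of $(T_1,T_2,T_2)$ and $(T_1,T_3,T_3)$. This is the tensor of [6, Lemma 4].

### 4.2 Tree tensor network ansatz

A block of this ansatz applies $R_Y(\theta_u)\otimes R_Y(\theta_v)$ and a CNOT, discards the first qubit, and applies $R_Y(\theta_w)$ to the second.

Change basis on every qubit so that $R_Y$ becomes $R_Z$. The CNOT becomes $I-2\,\Pi\otimes\Pi'$, where $\Pi$ and $\Pi'$ project onto states on the equator of the Bloch sphere. Fixed $Z$-rotations take both states to $|-\rangle$. These rotations are absorbed into the three uniform angles or disappear with the discarded qubit. Hence we may take the gate to be

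$$
I-2\,|-\rangle\langle-|\otimes|-\rangle\langle-|\;=\;|+\rangle\langle+|\otimes I+|-\rangle\langle-|\otimes X .
$$

**Lemma 2.** *This gate and the partial trace contribute to (4) the factor*

$$
\tfrac14\,\mathbf 1[s_v=s_w]\,(-1)^{s_u(t_v+t_w)}.
$$

*Proof.* Take the partial trace in the basis $|\pm\rangle$, indexed by a bit $b$. The amplitude for $b$ is $2^{-1/2}(-1)^{bx_u}\mathbf 1[b=x_v\oplus x_w]$. The same $b$ occurs in the copy indexed by $x\oplus s$, so the contribution to $F_s(x)$ is $\frac12\mathbf 1[s_v=s_w](-1)^{s_u(x_v+x_w)}$. Now apply (6). ∎

Together with the factor 2 of an internal spider, this is the building block $8\,T_{\rm TTN}[a_u,a_v,a_w]$ of [6, Section 4.2].

### 4.3 QCNN and MPS-inspired ansatz

The graph-like diagrams of these two ansätze have only parameterized spiders, so (8) applies as it stands. For any such diagram, the constant $c$ can be eliminated. Take $H=I$ in (2) and average over $\theta$. Only $s=0$ survives, which gives $1=|c|^2\,2^{-|E|}\,2^{m-n}$. Identifying $s,t$ with sets $S,T$ of spiders, we can rewrite (8) as

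$$
\mathbf{Var}\big[\partial_j\langle H\rangle\big]
=2^{-m}\sum_{\substack{S\cap T=\varnothing\\ j\in S}}(-1)^{e(S,T)}\,\tilde\rho_{a_{\rm in}}\,\tilde H_{a_{\rm out}}, \tag{9}
$$

where $e(S,T)$ is the number of edges between $S$ and $T$.

## 5 Discussion

We have proved the main result of [6] for all circuits, states and Hamiltonians that it covers. The table shows what replaces each step of the original argument.

| Step in [6] | Replacement |
|---|---|
| Diagram for the derivative (Theorem 2, Appendix B) | The factor $i\omega_j$ in (3) |
| Two-copy integration rule (Lemma 1, Appendix C) | Periodicity |
| Four-copy integration rule (Lemma 2, Appendix D) | Equal frequencies in (2) |
| Diagram identities that select $T_2$ | $\omega_j^2=s_j$ |
| Nine pairs of labels for $M$ (Lemma 3, Appendix E) | The character identity (6) |

The proof also explains the form of the answer. There are three labels because a spider lies in $S$, in $T$, or in neither. Spider $j$ has label $T_2$ because differentiation removes the terms with $j\notin S$. The signs in $M$ count the edges between $S$ and $T$.

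The asymptotic estimates for the four ansätze in [6, Section 4] are applications of the main result, obtained by contracting the networks above. We have not re-proved those estimates.

## A A simple example

Start from $|00\rangle$. Apply $R_X(\theta_1)\otimes R_X(\theta_2)$, then a CNOT controlled by the first qubit, then $R_Z(\theta_3)\otimes R_Z(\theta_4)$. Let $H=X\otimes X$ and $j=1$.

The graph-like diagram is the path $1-3-2-4$, with inputs $1,2$ and outputs $3,4$. Absorbing the input Hadamard gates gives $\rho=|{+}{+}\rangle\langle{+}{+}|$, so every entry of $\tilde\rho$ is $\frac14$. The tensor $\tilde H$ equals 4 if $3,4\in S$ and vanishes otherwise. Thus $S\supseteq\{1,3,4\}$ in every nonzero term of (9). Spider 2 has two neighbors in $S$, so each of its three labels gives the sign $+1$. Hence

$$
\mathbf{Var}\big[\partial_1\langle H\rangle\big]=2^{-4}\cdot3\cdot\tfrac14\cdot4=\tfrac3{16}.
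$$

As a check, direct calculation gives

$$
\langle H\rangle=\sin\theta_1\,\big(\sin\theta_3\cos\theta_4+\cos\theta_2\cos\theta_3\sin\theta_4\big),
$$

whose derivative in $\theta_1$ has mean square $\frac12\left(\frac14+\frac18\right)=\frac3{16}$.
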